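# A sharp convergence threshold for the full-memory DFP-like updating formula with nonincreasing parameters and Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Abstract:** Awwal et al. (2021) multiplied the first term of the Davidon–Fletcher–Powell (DFP) update by a parameter $\mu_k$ and used the resulting formula in memoryless form. We ask what this parameter achieves when the matrix is kept. Let $\mu_k\ge1$ be nonincreasing, let the steps satisfy the Wolfe conditions with sufficient decrease constant below $1/2$, and put $\Sigma_k=\sum_{j<k}(\mu_j-1)^2$. For convex functions with Lipschitz gradient and bounded level sets, the error in function value is shown to be $O(1/\Sigma_k)$. Under strong convexity it is $O(\exp(-\Sigma_k/C))$, and this bound is sharp up to its constants in every dimension $n\ge2$. In these dimensions, convergence is guaranteed if and only if $\sum(\mu_k-1)^2=\infty$. For strongly convex functions of two variables whose Hessian is also $\beta$-Hölder continuous, $0<\beta<1$, the exact exponent is $2/(1+\beta)$ instead of $2$. Finally, under strong convexity and Hölder continuity of the Hessian, an adaptive choice of $\mu_k$ gives global and Q-superlinear convergence in every dimension, provided the unit step is tried first.

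**Keywords:** DFP method; quasi-Newton method; Wolfe conditions; global convergence; worst-case rate; Hardy's inequality

**Mathematics Subject Classification:** 90C53, 90C25, 65K05

## 1. Introduction

Let $\|\cdot\|$ denote the Euclidean norm on $\mathbb R^n$ and the induced matrix norm. A differentiable convex function $f:\mathbb R^n\to\mathbb R$ is called $L$-smooth, respectively $m$-strongly convex, if for all $u,v\in\mathbb R^n$
$$\|\nabla f(u)-\nabla f(v)\|\le L\|u-v\|,\qquad (u-v)^T(\nabla f(u)-\nabla f(v))\ge m\|u-v\|^2,$$
where $L,m>0$. Consider the problem of minimizing $f$, that is, of solving the monotone equation $\nabla f(u)=0$.

Quasi-Newton methods for this problem search along $-W_kg_k$, where $g_k=\nabla f(u_k)$. The matrix $W_k$ is updated from $s_k=u_{k+1}-u_k$ and $\gamma_k=g_{k+1}-g_k$. Powell [2] proved that the DFP method with exact line search converges on strongly convex $C^2$ functions. With the Wolfe line search, he proved convergence of the BFGS method [3], and Byrd, Nocedal and Yuan [4] extended this to the restricted Broyden class with DFP excluded. Explicit global rates for BFGS are given in [5]. Recently, Liu et al. [6] showed that DFP with strong Wolfe steps can fail on strongly convex functions with Hölder continuous Hessians. They also proved that it converges in two dimensions when the Hessian is Lipschitz.

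Convergent alternatives to DFP have been obtained in several ways. For instance, Pu and Tian [7] revised the search direction, Liu and Han [8] analysed the Dennis–Wolkowicz update, which can be close to DFP, and Yuan and Byrd [9] studied updates that violate the secant equation. In their work on constrained monotone equations, Awwal et al. [1] introduced the DFP-like formula
$$W_{k+1}=\mu_kW_k+\frac{s_ks_k^T}{s_k^T\gamma_k}-\frac{W_k\gamma_k\gamma_k^TW_k}{\gamma_k^TW_k\gamma_k},\tag{1.1}$$
which is DFP when $\mu_k=1$. It differs from the self-scaling update of Oren and Luenberger [10] in that the subtracted term is not scaled. In [1], the old matrix is replaced at every iteration by a multiple of the identity, and a constant $\mu_k>1$ then gives sufficient descent.

That argument does not apply when (1.1) is used as a recursion, and to our knowledge the recursion has not been analysed. Since $\mu_k\equiv1$ can fail, it is natural to ask: *does $\mu_k>1$ repair the full-memory DFP method, and how fast may $\mu_k$ return to $1$?* We answer this for nonincreasing $\mu_k\ge1$, $L$-smooth convex functions with bounded level sets, and Wolfe constants $0<\eta_1<1/2$, $\eta_1<\eta_2<1$. The contributions are as follows.

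- With $\Sigma_k=\sum_{j<k}(\mu_j-1)^2$, the error is $O(1/\Sigma_k)$, and it is $O(\exp(-\Sigma_k/C))$ under strong convexity (Theorem 2.4).
- For $n\ge2$ and every such sequence $\{\mu_k\}$, the second bound is attained up to its constants. Convergence is guaranteed exactly when $\Sigma_k\to\infty$ (Theorem 3.4 and Corollary 3.5).
- For $n=2$ and strongly convex functions with $\beta$-Hölder Hessian, $0<\beta<1$, the exact condition is $\sum(\mu_k-1)^{2/(1+\beta)}=\infty$ (Theorem 4.1).
- For strongly convex functions with Hölder Hessian, suitable $\mu_k\to1$ give global and superlinear convergence when the unit step is tried first (Theorem 4.3).

For $\eta_1<1/2$, the nonconvergence found in [6] is the case $\mu_k\equiv1$ of Theorem 3.4. Our results concern unconstrained minimization and make no claim about the projection algorithm of [1].

Section 2 describes the method and proves the upper bounds. Section 3 constructs the worst-case problems. Section 4 treats Hölder continuous Hessians, and Section 5 concludes.

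## 2. The full-memory DFP-like method and its global convergence results

As in [1], we write $\mu_k=1+\alpha_k$.

---

**Algorithm 1: Full-memory DFP-like method.**

**Input:** A point $u_0\in\mathbb R^n$, a symmetric matrix $W_0\succ0$, constants $0<\eta_1<1/2$ and $\eta_1<\eta_2<1$, and parameters $\alpha_0\ge\alpha_1\ge\dots\ge0$. Set $k=0$.

**Step 1:** If $g_k=0$, stop.

**Step 2:** Set $q_k=-W_kg_k$.

**Step 3:** Set $u_{k+1}=u_k+t_kq_k$, where $t_k>0$ satisfies the Wolfe conditions
$$f(u_{k+1})\le f(u_k)+\eta_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\eta_2g_k^Ts_k.\tag{2.1}$$

**Step 4:** Compute $W_{k+1}$ by (1.1) with $\mu_k=1+\alpha_k$.

**Step 5:** Increase $k$ by one and return to Step 1.

---

**Remark 2.1.** By (2.1), $s_k^T\gamma_k>0$. The matrix $W_{k+1}$ is the DFP update of $W_k$ plus $\alpha_kW_k$, so it is positive definite. A step is a *strong Wolfe step* if, in addition to (2.1), $|g_{k+1}^Ts_k|\le\eta_2|g_k^Ts_k|$. A run that stops has found a minimizer and is counted as convergent, so we consider only infinite runs.

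In this section, $f$ is convex and $L$-smooth, and the level set $\{f\le f(u_0)\}$ has finite diameter $D$. Put $B_k=W_k^{-1}$, $\Delta_k=f(u_k)-\min f$, and
$$a_k=\gamma_k^TW_k\gamma_k,\quad b_k=s_k^T\gamma_k,\quad c_k=s_k^TB_ks_k,\quad \delta_k=-g_k^Ts_k,\quad G_k=g_k^TW_kg_k.$$
From (2.1), the Cauchy–Schwarz inequality and $s_k=-t_kW_kg_k$, we have
$$\Delta_k-\Delta_{k+1}\ge\eta_1\delta_k,\qquad b_k\ge(1-\eta_2)\delta_k,\qquad b_k^2\le a_kc_k,\qquad c_k=\delta_k^2/G_k.\tag{2.2}$$
The assumptions on $f$ give
$$\|\gamma_k\|^2\le Lb_k,\qquad \|s_k\|\le D,\qquad \Delta_k\le D\|g_k\|,\tag{2.3}$$
where the first inequality is [11, Theorem 2.1.5].

Following Powell [3], we compare a trace with a determinant. Define
$$T_k=\frac{\operatorname{tr}B_k}{L},\qquad z_k=\frac{L\delta_k}{(1-\eta_2)\|g_k\|^2}.$$
The number $z_k$ measures the progress made at step $k$. Since $G_k\ge\|g_k\|^2/(LT_k)$, (2.2) yields
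$$b_k/a_k\le c_k/b_k\le T_kz_k.\tag{2.4}$$

**Lemma 2.2.** *For every $k$,*
$$\mu_k^{n-1}\Big(\alpha_k+\frac{b_k}{a_k}\Big)\le\frac{\det W_{k+1}}{\det W_k}\le\mu_k^{n-1}\Big(\alpha_k+\frac{c_k}{b_k}\Big),\tag{2.5}$$
$$\|W_{k+1}\|^{1/2}\le(\mu_k\|W_k\|)^{1/2}+\frac{D\sqrt{LT_k}}{(1-\eta_2)\|g_k\|}.\tag{2.6}$$
*If $\alpha_k>0$, then also*
$$T_{k+1}\le\frac{T_k}{\mu_k}\Big(1+\frac{z_k}{\alpha_k}\Big).\tag{2.7}$$

*Proof.* We drop the index $k$ and write $+$ for $k+1$. Suppose $\alpha>0$ and let $V=\mu W-W\gamma\gamma^TW/a$. (Up to the factor $\mu$, this is the space dilation update of Shor's r-algorithm; see [12].) Then $W_+=V+ss^T/b$ and
$$\det V=\mu^{n-1}\alpha\det W,\qquad V^{-1}=\frac1\mu\Big(B+\frac{\gamma\gamma^T}{\alpha a}\Big).$$
Since $B_+\preceq V^{-1}$ and $\|\gamma\|^2/a\le Lb/a\le LTz$, inequality (2.7) follows. Next,
$$\det W_+=\Big(1+\frac{s^TV^{-1}s}{b}\Big)\det V=\mu^{n-1}\Big(\alpha+\frac{\alpha c/b+b/a}{1+\alpha}\Big)\det W.$$
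By continuity the last expression is also valid for $\alpha=0$, and (2.4) gives (2.5).

Finally, $\|s\|^2\le\|W\|c=\|W\|\delta^2/G$. Hence
$$\frac{\|s\|^2}{b}\le\frac{D\|s\|}{(1-\eta_2)\delta}\le\|W\|^{1/2}\frac{D\sqrt{LT}}{(1-\eta_2)\|g\|}.$$
Together with $\|W_+\|\le\mu\|W\|+\|s\|^2/b$, this proves (2.6). □

Below, $C$ denotes positive constants that depend only on $n,L,D,\Delta_0,W_0,\eta_1,\eta_2,\alpha_0$, and on $m$ when $f$ is strongly convex. Put
$$A_k=\sum_{j<k}\ln\mu_j,\qquad \Sigma_k=\sum_{j<k}\alpha_j^2,\qquad \ell_k=1+\ln\frac{\Delta_0}{\Delta_k}.$$

**Lemma 2.3.** *Let $k\ge1$ and $\alpha_{k-1}>0$, and put $Z_k=\sum_{j<k}z_j/\alpha_j$. Then $A_k\le C(Z_k+\ell_k)$.*

*Proof.* By (2.7),
$$T_j\le T_0\exp(Z_k-A_j),\qquad j\le k.\tag{2.8}$$
Divide (2.6) at index $j<k$ by $\exp(A_{j+1}/2)$. By (2.8) and $\|g_j\|\ge\Delta_k/D$, the quantity $(\exp(-A_j)\|W_j\|)^{1/2}$ increases by at most $C\exp(Z_k/2)/\Delta_k$ in each step. Thus
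$$\|W_j\|\le Ck^2\Delta_k^{-2}\exp(Z_k+A_j),\qquad j\le k.\tag{2.9}$$
Let $S_j=\ln\big((\operatorname{tr}B_j)^n\det W_j\big)$. When (2.8) and (2.9) are multiplied, $A_j$ cancels. Therefore
$$0\le S_j\le n\ln(LT_j\|W_j\|)\le C(Z_k+\ell_k+\ln k),\qquad j\le k.\tag{2.10}$$

If $A_k\le2(Z_k+\ln T_0)$, the lemma holds, so suppose otherwise. As $\mu_j$ is nonincreasing, $A_j\ge A_k/2$ for $k/2\le j\le k$. By (2.8), $T_j\le1$ for these $j$. Hence (2.4), (2.5) and (2.7) give, for $k/2\le j<k$,
$$S_{j+1}-S_j\le n\ln\Big(1+\frac{z_j}{\alpha_j}\Big)+\ln\frac{\alpha_j+z_j}{\mu_j}\le(n+1)\frac{z_j}{\alpha_j}-\ln\Big(1+\frac1{\alpha_0}\Big).$$
Summing and using (2.10), we obtain $k\le C(Z_k+\ell_k+\ln k)$. Since $\ell_k\ge1$, the term $\ln k$ can be removed by enlarging $C$. The lemma follows from $A_k\le k\ln\mu_0$. □

**Theorem 2.4.** *Let $f$ be convex and $L$-smooth with a bounded initial level set. Then Algorithm 1 satisfies*
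$$\Sigma_k\Delta_k\le C\qquad\text{for all }k.$$
*If $f$ is also strongly convex, then $\Delta_k\le\Delta_0\exp(1-\Sigma_k/C)$ for all $k$.*

*Proof.* We first show that
$$\Sigma_k\le C\Big(\ell_k+\sum_{j<k}z_j\Big).\tag{2.11}$$
The right side is positive and nondecreasing in $k$, so we may assume $\alpha_{k-1}>0$. With the constant of Lemma 2.3,
$$\sum_{j<i}\Big(\ln\mu_j-C\frac{z_j}{\alpha_j}\Big)\le C\ell_k,\qquad 1\le i\le k.$$
Abel summation with the nonincreasing weights $\alpha_j$ gives
$$\sum_{j<k}(\alpha_j\ln\mu_j-Cz_j)\le C\alpha_0\ell_k.$$
Since $\ln\mu_j\ge\alpha_j/\mu_0$, this proves (2.11).

By (2.2) and (2.3),
$$z_j\le C\,\frac{\Delta_j-\Delta_{j+1}}{\Delta_j^2}\le C\Big(\frac1{\Delta_{j+1}}-\frac1{\Delta_j}\Big).$$
Also $\ell_k\le\Delta_0/\Delta_k$, so (2.11) gives the first assertion. Under strong convexity, $\|g_j\|^2\ge2m\Delta_j$, and thus $z_j\le C\ln(\Delta_j/\Delta_{j+1})$. Then (2.11) becomes $\Sigma_k\le C\ell_k$, which is the second assertion. □

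**Remark 2.5.** Every constant $\mu_k>1$, including the value $1.1$ used in [1], therefore gives the rate $O(1/k)$, and an R-linear rate under strong convexity. The theorem also applies when the nonincreasing sequence $\{\alpha_k\}$ is chosen during the run.

## 3. Worst-case problems

For $0<\varepsilon<1$, let $\mathcal F_\varepsilon$ be the class of $C^1$ functions on $\mathbb R^n$ for which $u\mapsto\nabla f(u)-u$ is $\varepsilon$-Lipschitz. Its members are $(1-\varepsilon)$-strongly convex and $(1+\varepsilon)$-smooth.

We use the geometry that Liu et al. [6] devised for $\mu_k\equiv1$. The iterates spiral in a plane, the gradients are radial and are rescaled at alternate points, and the data are interpolated by bump functions. Here the term $\alpha_kW_k$ perturbs the spiral in a way that we cannot choose, and it need not be small at the start. We deal with this by a feedback rule for the rescaling and by a separate start-up phase.

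Let $J$ be the counterclockwise rotation of $\mathbb R^2$ by $\pi/2$. For $u\ne0$, put $e_1=u/\|u\|$ and $e_2=Je_1$. A positive semidefinite matrix $W$ with $e_2^TWe_2>0$ has a unique representation
$$W=\Lambda(e_2-ve_1)(e_2-ve_1)^T+\tau^2e_1e_1^T,\qquad\tau\ge0.\tag{3.1}$$
Here $\Lambda=e_2^TWe_2$, $v=-e_1^TWe_2/\Lambda$ and $\tau^2=\det W/\Lambda$. We call $(\Lambda,v,\tau)$ the *coordinates* of $(u,W)$.

Fix $p_0=\eta_2/2$. In this section, the constants in $O(\cdot)$ and $\asymp$ depend only on $\eta_1,\eta_2$ and $n$.

**Lemma 3.1.** *The following holds for all sufficiently small $\nu>0$. Let $\{p,p'\}=\{p_0,2p_0\}$. Suppose that the coordinates of $(u,W)$ and the numbers $\alpha,\zeta,\zeta_+$ satisfy*
$$v=p\tau,\quad 0<\tau\le\nu,\quad|\Lambda-1|\le\nu,\quad0\le\alpha\le\nu,\quad|\zeta-1|\le\tau,\quad|\zeta_+-1|\le\tau.$$
*Then there is a point $u_+=u-tWg$, $t>0$, such that the step is a strong Wolfe step for the data*
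$$f(u)=\tfrac12\|u\|^2,\quad f(u_+)=\tfrac12\|u_+\|^2,\quad g=\zeta u,\quad g_+=\zeta_+u_+,$$
*and the coordinates after the update (1.1) satisfy $v_+=p'\tau_+$, $\Lambda_+=1+O(\alpha+\tau)$ and*
$$\ln\frac{\tau_+}{\tau}=-(\zeta_+-\zeta)\Big(\frac1{1+p^2-pp'}+O(\nu)\Big)+O(\alpha+\tau^2).\tag{3.2}$$
*The step turns counterclockwise about the origin through an angle $\asymp\tau$, and $\ln(\|u\|/\|u_+\|)\asymp\tau^2$.*

*Proof.* By (3.1), $-We_1=\Lambda v(e_2-he_1)$, where
$$h=v+\frac{\tau^2}{\Lambda v}=\Big(p+\frac1{\Lambda p}\Big)\tau.$$
Introduce the orthonormal basis
$$x=\frac{e_1+he_2}{\sqrt{1+h^2}},\qquad y=\frac{e_2-he_1}{\sqrt{1+h^2}}.$$
The search direction is a positive multiple of $y$, and $u=R(x-hy)$ with $R>0$. For $0\le\sigma\le1/2$, take $u_+=R(x-\sigma hy)$. Then $s=R(1-\sigma)hy$ and $\gamma=\kappa\|s\|(y+\varphi x)$, where
$$\kappa=\frac{\zeta-\sigma\zeta_+}{1-\sigma}=1+O(\tau),\qquad\varphi=\frac{\zeta_+-\zeta}{(\zeta-\sigma\zeta_+)h}=O(1).$$
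From (3.1),
$$x^TWx=O(\tau^2),\qquad x^TWy=\Lambda(h-v)+O(\tau^3),\qquad y^TWy=\Lambda+O(\tau^2).$$
Hence
$$\hat a:=(y+\varphi x)^TW(y+\varphi x)=\Lambda\big(1+2\varphi(h-v)\big)+O(\tau^2).$$

In two dimensions, $W-W\gamma\gamma^TW/a=(\det W)(J\gamma)(J\gamma)^T/a$. Thus (1.1) reads
$$W_+=\alpha W+\kappa^{-1}yy^T+\frac{\Lambda\tau^2}{\hat a}(x-\varphi y)(x-\varphi y)^T,$$
and therefore
$$y^TW_+y=1+O(\alpha+\tau),\qquad x^TW_+y=O(\alpha\tau+\tau^2),$$
$$x^TW_+x=\tau^2\big(1-2\varphi(h-v)+O(\alpha+\tau^2)\big).$$
The frame at $u_+$ is obtained by normalizing $x-\sigma hy$ and $y+\sigma hx$. Consequently, uniformly in $\sigma$,
$$\Lambda_+=y^TW_+y+O(\tau^2),\qquad v_+=\sigma h+O(\alpha\tau+\tau^2),$$
$$\ln(\tau_+/\tau)=-\varphi(h-v)+O(\alpha+\tau^2).$$

It follows that $v_+/\tau_+=\sigma(p+1/p)+O(\nu)$. This ratio is continuous in $\sigma$, and $0<p'<1\le(p+1/p)/2$. It therefore equals $p'$ for some
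$$\sigma=\frac{pp'}{1+p^2}+O(\nu)\in(0,\eta_2/2).$$
For this $\sigma$, formula (3.2) follows from
$$\varphi(h-v)=\frac{\zeta_+-\zeta}{(\zeta-\sigma\zeta_+)(1+\Lambda p^2)}.$$
For small $\nu$, the strong Wolfe conditions hold because
$$\frac{f(u)-f(u_+)}{-g^Ts}=\frac{1+\sigma}{2\zeta}>\eta_1,\qquad\frac{g_+^Ts}{g^Ts}=\frac{\sigma\zeta_+}{\zeta}\in(0,\eta_2).$$
Finally, the turning angle is $\arctan h-\arctan(\sigma h)$, and $\|u\|^2/\|u_+\|^2=(1+h^2)/(1+\sigma^2h^2)$. □

**Lemma 3.2.** *Let $\alpha_k\to0$ and $\nu>0$. For every sufficiently large $K$ and every $\bar\tau>0$, there is a run of $K$ strong Wolfe steps of Algorithm 1 on $\frac12\|u\|^2$ in $\mathbb R^2$, starting at $u_0=(1,-1)^T$, whose final coordinates satisfy*
$$v_K=p_0\tau_K,\qquad0<\tau_K\le\bar\tau,\qquad|\Lambda_K-1|\le\nu.$$

*Proof.* Let $\sigma_0=\min\{\eta_2,1-2\eta_1\}$. On this quadratic, $1-\sigma$ times the exact step is a strong Wolfe step whenever $|\sigma|\le\sigma_0$. Take $W_0=\operatorname{diag}(\lambda,1)$. Use $\sigma_0$ in the first $K-1$ steps and a free $\sigma\in[-\sigma_0,\sigma_0]$ in the last step.

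In the limiting case $\lambda=0$, all denominators are still positive, and
$$u_k=(1,-\sigma_0^k)^T\ \ (k<K),\qquad u_K=(1,-\sigma\sigma_0^{K-1})^T,\qquad W_k=\operatorname{diag}(0,\lambda_k),$$
where $\lambda_0=1$ and $\lambda_{k+1}=1+\alpha_k\lambda_k$. Since $\alpha_k\to0$, we have $|\lambda_K-1|<\nu$ for large $K$. Moreover, $\tau_K=0$ and $v_K=\sigma\sigma_0^{K-1}$, so $v_K-p_0\tau_K$ has the sign of $\sigma$.

The final coordinates are continuous in $(\lambda,\sigma)$. For small $\lambda>0$, the function $v_K-p_0\tau_K$ therefore has a zero $\sigma(\lambda)$, with $\sigma(\lambda)\to0$ as $\lambda\to0$. Along these zeros, $0<\tau_K\to0$ and $\Lambda_K\to\lambda_K$. □

We shall use Hardy's inequality [13, Theorem 326]: for $r>1$, $x_j\ge0$ and $N\le\infty$,
$$\sum_{k<N}\Big(\frac1{k+1}\sum_{j\le k}x_j\Big)^r\le\Big(\frac r{r-1}\Big)^r\sum_{k<N}x_k^r.\tag{3.3}$$

**Lemma 3.3.** *Let $n\ge2$, $0<\varepsilon<1$, $\alpha_k\to0$ and $\omega_k=\alpha_k+1/(k+1)$. There is $\theta>0$ with the following property. If $\{w_k\}$ is nonincreasing, tends to zero and satisfies $\omega_k\le\theta w_k$ for all large $k$, then there are $f\in\mathcal F_\varepsilon$, a constant $C_1>0$ and a run of Algorithm 1 with strong Wolfe steps such that*
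$$\Delta_k\ge C_1^{-1}\exp\Big(-C_1\sum_{j<k}w_j^2\Big)\qquad\text{for all }k.\tag{3.4}$$
*If $\omega_k/w_k\to0$, then $f\in C^2$. If moreover $\sum w_k^2<\infty$ and $\omega_k\le w_k^{1+\beta}$ with $0<\beta<1$, then $\nabla^2f$ is globally $\beta$-Hölder continuous.*

*Proof.* Put $d_k=(k+1)^{-1}\sum_{j\le k}w_j$. Then $d_k\ge w_k$, the sequence $d_k$ is nonincreasing with limit zero, and $(k+1)d_k$ is nondecreasing. In particular, $\ln(d_k/d_{k+2})\le2\omega_k$.

*The trajectory.* Since $p_0<1/2$,
$$\frac1{1-p_0^2}-\frac1{1+2p_0^2}\ge2p_0^2.$$
Fix $\nu$ so small that Lemma 3.1 applies and the term $O(\nu)$ in (3.2) has modulus at most $p_0^2/2$. Let $M\ge1$ be a constant specified below, and let $\theta\le1/(4M)$. Let $K$ be a large even integer, chosen last. Start with the run of Lemma 3.2 for $\bar\tau=d_K^2$.

For even $k\ge K$, define
$$\xi_k=\begin{cases}M(\omega_k+d_k^2),&\tau_k>d_k,\\0,&\tau_k\le d_k.\end{cases}$$
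For large $K$ we have $\xi_k\le\frac12\min\{d_k,\tau_k\}$. Set $\zeta_k=\zeta_{k+2}=1$ and $\zeta_{k+1}=1+\xi_k$. Take two steps by Lemma 3.1, first with $(p,p')=(p_0,2p_0)$ and then with $(p,p')=(2p_0,p_0)$.

We show by induction that this is possible, and that for all even $k\ge K$,
$$v_k=p_0\tau_k,\qquad|\Lambda_k-1|\le\nu,\qquad\tau_k\le2d_k.\tag{3.5}$$
Assume (3.5) at $k$. For large $K$, Lemma 3.1 applies to the first step and gives $\tau_{k+1}/\tau_k=1+O(d_k)$ and $\Lambda_{k+1}=1+O(d_k)$. Hence $\xi_k\le\tau_{k+1}$, and the lemma also applies to the second step. This gives the first two parts of (3.5) at $k+2$. Adding the two instances of (3.2), we find
$$\ln\frac{\tau_{k+2}}{d_{k+2}}\le\ln\frac{\tau_k}{d_k}-p_0^2\xi_k+C_0(\omega_k+d_k^2),$$
where $C_0$ depends only on $\eta_1,\eta_2$. Take $M=\max\{1,C_0/p_0^2\}$. If $\tau_k>d_k$, then $\tau_{k+2}/d_{k+2}\le\tau_k/d_k\le2$. If $\tau_k\le d_k$, then $\tau_{k+2}/d_{k+2}\le\exp(C_0(\omega_k+d_k^2))\le2$ for large $K$. This proves (3.5).

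The radii $\rho_k=\|u_k\|$ decrease from $\rho_0=\sqrt2$, and for all $k\ge K$,
$$\tau_k=O(d_k),\qquad\ln(\tau_{k+1}/\tau_k)=O(d_k),\qquad\ln(\rho_k/\rho_{k+1})\asymp\tau_k^2.\tag{3.6}$$

*Separation.* Call an odd index $i>K$ *active* if $\xi_{i-1}>0$. For such an index, $\tau_i\asymp d_i$. Let $N=\lfloor\theta_1/d_i\rfloor$ with $0<\theta_1\le1$, and consider the window of indices $|j-i|\le N$.

Since $d_i\ge\omega_i/\theta\ge4/(i+1)$, we have $N\le(i+1)/4$, so $d_j\asymp d_i$ in the window. By (3.6), $\tau_j\asymp d_i$ for the indices $j\ge K$ in the window, with constants independent of $\theta_1$. As $\tau_K\le d_K^2$, the window cannot contain $K$ when $K$ is large. It therefore lies entirely beyond $K$.

Fix $\theta_1$, depending only on $\eta_1,\eta_2$, so that the total turning angle over the window is at most $1$. For $j\ne i$ in the window, the angle between $u_j$ and $u_i$ is then at most $1$ and at least a constant multiple of $d_i$. For $j$ outside the window, (3.6) and the monotonicity of the radii show that $|\ln(\rho_j/\rho_i)|$ is at least a constant multiple of $Nd_i^2\asymp d_i$. Hence there is $\theta_2\in(0,1)$, depending only on $\eta_1,\eta_2$, such that
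$$\|u_j-u_i\|\ge3r_i\quad\text{for all }j\ne i,\qquad\text{where }r_i=\theta_2d_i\rho_i.$$
The closed balls of radius $r_i$ about the active points are thus pairwise disjoint. They contain no other iterate and do not contain the origin.

*The function.* Embed the plane in $\mathbb R^n$ and extend $W_0$ by an identity block. Formula (1.1) preserves this block structure. Let $\chi$ be a smooth function on $\mathbb R^n$ that equals $1$ near the origin and is supported in the unit ball. Define
$$f(u)=\tfrac12\|u\|^2+\sum_{i\text{ active}}\psi_i(u),\qquad\psi_i(u)=\xi_{i-1}\,\chi\Big(\frac{u-u_i}{r_i}\Big)\,u_i^T(u-u_i).$$
We have
$$\|\nabla^j\psi_i\|_\infty=O(\xi_{i-1}\rho_ir_i^{1-j}),\qquad0\le j\le3.\tag{3.7}$$
The supports are disjoint, so the series converges uniformly together with its first derivatives. Furthermore,
$$\|\nabla^2\psi_i\|_\infty=O(\omega_{i-1}/w_{i-1}+d_{i-1}),\tag{3.8}$$
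which is at most $\varepsilon$ if $\theta$ is small and $K$ is large. Every partial sum of $\sum\psi_i$ then has an $\varepsilon$-Lipschitz gradient, and so $f\in\mathcal F_\varepsilon$.

The function $f$ has the prescribed value and gradient at every iterate. Also $f(0)=0$ and $\nabla f(0)=0$. Thus the trajectory is a run of Algorithm 1 with $\Delta_k=\rho_k^2/2$, and (3.4) follows from (3.6) and (3.3) with $r=2$.

If $\omega_k/w_k\to0$, then (3.8) tends to zero, and the second derivatives converge uniformly. Under the last hypothesis of the lemma, $\inf\rho_k>0$ and $\xi_{i-1}=O(d_i^{1+\beta})$. By (3.7), $\|\nabla^2\psi_i\|_\infty$ and $\|\nabla^3\psi_i\|_\infty$ are bounded by fixed multiples of $d_i^\beta$ and $d_i^{\beta-1}$. The matrices $\nabla^2\psi_i$ therefore have a common $\beta$-Hölder constant. Any pair of points meets at most two supports, so $\nabla^2f$ is $\beta$-Hölder continuous. □

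**Theorem 3.4.** *Let $n\ge2$ and $0<\varepsilon<1$, and let $\eta_1,\eta_2$ and $\{\alpha_k\}$ be any parameters allowed in Algorithm 1. In each case below there are $f\in\mathcal F_\varepsilon$, a start $(u_0,W_0)$ and a run with strong Wolfe steps having the stated properties.*

*(i) Without further assumptions, $\Delta_k\ge C^{-1}\exp(-C\Sigma_k)$ for some $C>0$ and all $k$.*

*(ii) If $\sum\alpha_k^2<\infty$, then $f\in C^2$ and $\inf_k\Delta_k>0$.*

*(iii) If $0<\beta<1$ and $\sum\alpha_k^{2/(1+\beta)}<\infty$, then $f$ has a globally $\beta$-Hölder Hessian and $\inf_k\Delta_k>0$.*

*Proof.* (i) If $\alpha_k\to0$, apply Lemma 3.3 with $w_k=\omega_k/\theta$, and note that $\sum_{j<k}\omega_j^2\le2\Sigma_k+4$. If $\lim\alpha_k>0$, then $\Sigma_k$ grows linearly. In that case take $f=\frac12\|u\|^2$, $u_0\neq0$, and $1-\eta_2$ times the exact step, which gives $\Delta_{k+1}\ge\eta_2^2\Delta_k$.

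(ii) By dominated convergence, there are $x_i>0$ with $\sum_k\min\{\omega_k,x_i\}^2\le2^{-i}$. Put $w_k^2=\sum_{i\ge1}\min\{\omega_k,x_i\}^2$. Then $\{w_k\}$ is nonincreasing and square summable, and $w_k/\omega_k\to\infty$. Apply Lemma 3.3.

(iii) Apply Lemma 3.3 with $w_k=\omega_k^{1/(1+\beta)}$. This sequence is square summable by the hypothesis and because $2/(1+\beta)>1$. □

Theorems 2.4 and 3.4(ii) together answer the question of the introduction.

**Corollary 3.5.** *Let $n\ge2$, $0<\eta_1<1/2$ and $\eta_1<\eta_2<1$, and let $\mu_k\ge1$ be a prescribed nonincreasing sequence. The following are equivalent.*

*(a) $\sum_k(\mu_k-1)^2=\infty$.*

*(b) Every run of Algorithm 1 on a convex function with Lipschitz gradient and bounded level sets satisfies $\Delta_k\to0$.*

*(c) Every run with strong Wolfe steps on a strongly convex $C^2$ function with Lipschitz gradient converges to the minimizer.*

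For example, $\mu_k=1+(k+1)^{-r}$ with $r\ge0$ guarantees convergence exactly when $r\le1/2$.

## 4. Problems with Hölder continuous Hessians

For $0<\beta\le1$, let $\mathcal H_\beta$ be the class of strongly convex $C^2$ functions with Lipschitz gradient and globally $\beta$-Hölder Hessian. The minimizer is denoted by $u_*$. In this section, constants may depend on the function and on the run, but not on $k$.

The first result shows that Theorem 3.4(iii) is exact in the plane. The quantity $Q_k$ in its proof was introduced for $\mu_k\equiv1$ by Liu et al. [6], who used it to settle the case $\beta=1$, $\mu_k\equiv1$.

**Theorem 4.1.** *Let $n=2$, and fix parameters allowed in Algorithm 1. For $0<\beta<1$, every run on every $f\in\mathcal H_\beta$ converges to $u_*$ if and only if*
$$\sum_k\alpha_k^{2/(1+\beta)}=\infty.$$
*For $\beta=1$, every run converges to $u_*$.*

*Proof.* Necessity is Theorem 3.4(iii). Now suppose that some run does not converge. By Theorem 2.4, $\alpha_k\to0$. Also $\|g_k\|\asymp1$.

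Put $h_k=\|s_k\|$. Strong convexity and descent give $\delta_k\ge mh_k^2/2$. With (2.2), this yields
$$\delta_k\asymp b_k\asymp h_k^2,\qquad\sum_kh_k^2<\infty.$$
Let $x_k=Jg_k/\|g_k\|$. For $j\in\{k-1,k\}$ we have $g_k^Ts_j=O(h_j^2)$. Hence $s_j/h_j=\pm x_k+O(h_j)$, and
$$\gamma_j/h_j=\pm\nabla^2f(u_k)x_k+O(h_j^\beta).$$
For large $j$, the number $\gamma_j^TJg_j=\gamma_j^TJg_{j+1}$ therefore has modulus $\asymp h_j$. Define $y_j=\gamma_j/(\gamma_j^TJg_j)$. For $j\in\{k-1,k\}$,
$$y_j=\frac{\nabla^2f(u_k)x_k}{\|g_k\|\,x_k^T\nabla^2f(u_k)x_k}+O(h_j^\beta),\qquad y_j^TJg_k=1.$$
It follows that $y_{k-1}=y_k-\varphi_kg_k$ with $\varphi_k=O(h_{k-1}^\beta+h_k^\beta)$.

Let $Y_k=y_k^TW_ky_k\asymp a_k/h_k^2$. By (2.2), $G_k\le\delta_k^2a_k/b_k^2=O(a_k)$. Thus $|g_k^TW_k\gamma_k|=b_kG_k/\delta_k=O(a_k)$, which means $g_k^TW_ky_k=O(h_kY_k)$. Formula (1.1) gives $\gamma_j^TW_{j+1}\gamma_j=\alpha_ja_j+b_j$. Consequently,
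$$\Big(\alpha_{k-1}+\frac{b_{k-1}}{a_{k-1}}\Big)Y_{k-1}=y_{k-1}^TW_ky_{k-1}\ge Y_k-2\varphi_kg_k^TW_ky_k\ge(1-\varepsilon_k)Y_k,\tag{4.1}$$
where $\varepsilon_k=C(h_{k-1}^{1+\beta}+h_k^{1+\beta})\to0$. In particular, $Y_k\le2\alpha_{k-1}Y_{k-1}+C$ for large $k$, so $\{Y_k\}$ is bounded.

Put $Q_k=\det W_k/Y_k$. By (2.5) and (4.1), for large $k$,
$$Q_k\ge\mu_{k-1}(1-\varepsilon_k)Q_{k-1}.\tag{4.2}$$
Since $|\det[g_k\ \ y_k]|=1$, we have $\det W_k=G_kY_k-(g_k^TW_ky_k)^2$. Therefore $Q_k\le G_k=O(h_k^2Y_k)\to0$.

If $\beta=1$, then $\sum\varepsilon_k<\infty$, and (4.2) contradicts $Q_k\to0$. If $\beta<1$, taking logarithms in (4.2) gives
$$k\alpha_k\le\mu_0A_k\le C\Big(1+\sum_{j\le k}h_j^{1+\beta}\Big).$$
Inequality (3.3) with $r=2/(1+\beta)$ now shows that $\sum\alpha_k^{2/(1+\beta)}<\infty$. □

For $\mu_k>1$, formula (1.1) violates the secant equation, and $W_k$ may be unbounded. We now show that superlinear convergence is still possible in every dimension. The argument follows the pattern of Byrd and Nocedal [14] and estimates the ratio of Dennis and Moré [15]. It uses a potential function that grows only logarithmically in $W_k$.

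**Lemma 4.2.** *Let $f\in\mathcal H_\beta$, and let Algorithm 1 take $t_k=1$ whenever this satisfies (2.1). If $\alpha_k\to0$ and $\sum\|u_k-u_*\|^\beta<\infty$, then $\|u_k-u_*\|^{1/k}\to0$. If in addition $\sum\alpha_k<\infty$, then $\|u_{k+1}-u_*\|/\|u_k-u_*\|\to0$.*

*Proof.* For a given sequence $\{\alpha_k\}$, the algorithm is invariant under affine changes of variables. We may therefore assume $u_*=0$ and $\nabla^2f(0)=I$. Then $\|\gamma_k-s_k\|\le\varepsilon_k\|s_k\|$ with $\sum\varepsilon_k<\infty$. Fix a large $k$, drop the index, and let $x=\gamma/\|\gamma\|$. Each of $ss^T/b$, $\gamma s^T/b$ and $\gamma\gamma^T/b$ equals $xx^T+O(\varepsilon)$.

Since $W_+$ dominates the DFP update of $W$,
$$B_+\preceq\Big(I-\frac{\gamma s^T}b\Big)B\Big(I-\frac{s\gamma^T}b\Big)+\frac{\gamma\gamma^T}b\preceq(1+C\varepsilon)\max\{1,\|B\|\}\,I.$$
Hence $\{B_k\}$ is bounded.

Put $\hat a=x^TWx$, $\hat b=x^TW(I+W)^{-1}x$ and $y=Wx/\sqrt{\hat a}$. Let $X=I+W-yy^T+\alpha yy^T$. Since $W-yy^T\succeq0$, we have $X\succeq I$ and
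$$I+W_+\preceq\mu(1+C\varepsilon)(X+xx^T).$$
Also $y^T(I+W)^{-1}y=1-\hat b/\hat a$, so
$$\det(X+xx^T)\le2\det X\le2(\hat b/\hat a+\alpha)\det(I+W).$$
By (2.5), $\det W_+\ge(1-C\varepsilon)(1/\hat a+\alpha)\det W$.

Consider $\Phi(W)=2\ln\det(I+W)-\ln\det W\ge0$. Combining these estimates with $(\hat b/\hat a+\alpha)^2\le(\hat b^2/\hat a+\alpha)(1/\hat a+\alpha)$ and $\ln t\le t-1$, we obtain
$$\Phi(W_+)-\Phi(W)\le-(1-4\hat b^2/\hat a)+C(\alpha+\varepsilon).\tag{4.3}$$
The Cauchy–Schwarz inequality gives $\hat b^2\le\hat a\,x^TW(I+W)^{-2}x$. Thus
$$1-4\hat b^2/\hat a\ge\|(I+W)^{-1}(I-W)x\|^2=\|(I+B)^{-1}(B-I)x\|^2.$$
Let $\pi_k=\|(B_k-I)s_k\|/\|s_k\|$. Since $B_k$ is bounded and $s/\|s\|=x+O(\varepsilon)$, summing (4.3) yields
$$\sum_{j<k}\pi_j^2\le C\Big(1+\sum_{j<k}\alpha_j\Big).\tag{4.4}$$

We have $\|q_k+g_k\|=\pi_k\|q_k\|$ and $g_k=u_k+o(\|u_k\|)$. If $\pi_k\le1/2$, it follows that $\|u_k+q_k\|\le(2\pi_k+o(1))\|u_k\|$, and hence
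$$\frac{f(u_k)-f(u_k+q_k)}{-g_k^Tq_k}=\frac12+O(\pi_k)+o(1),\qquad\frac{\nabla f(u_k+q_k)^Tq_k}{g_k^Tq_k}=O(\pi_k)+o(1).$$
Fix $\theta\in(0,1)$. Since $\eta_1<1/2$, there is $\bar\pi>0$ such that $t_k=1$ and $\Delta_{k+1}\le\theta\Delta_k$ for all large $k$ with $\pi_k\le\bar\pi$.

By (4.4) and $\alpha_k\to0$, only $o(k)$ of the first $k$ indices are exceptions, and $\Delta_j$ decreases at those as well. Hence $\limsup\Delta_k^{1/k}\le\theta$. If $\sum\alpha_k<\infty$, there are only finitely many exceptions. Both assertions follow, because $\theta$ is arbitrary and $\Delta_k\asymp\|u_k\|^2$. □

**Theorem 4.3.** *Let $n\ge1$, $0<\beta\le1$ and $f\in\mathcal H_\beta$. Let Algorithm 1 take $t_k=1$ whenever this satisfies (2.1). Then the following hold from every start $(u_0,W_0)$.*

*(i) If $\alpha_k\to0$ and $\Sigma_k/\ln k\to\infty$, for example if $\alpha_k=(k+1)^{-r}$ with $0<r<1/2$, then $u_k\to u_*$ R-superlinearly.*

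*(ii) If $\alpha_k=\big[\ln\big(3+\max_{j\le k}\|g_j\|^{-1}\big)\big]^{-2}$, then $u_k\to u_*$ Q-superlinearly.*

*Proof.* (i) By Theorem 2.4, $\Delta_k$ decays faster than every power of $1/k$, so Lemma 4.2 applies.

(ii) The sequence $\{\alpha_k\}$ is nonincreasing. For $j\le k$ we have $\|g_j\|^2\ge2m\Delta_k$, and so $\alpha_j\ge C^{-1}\ell_k^{-2}$. Theorem 2.4 gives $\Sigma_k\le C\ell_k$, whence $k\le C\ell_k^5$. Thus $\Delta_k\le C\exp(-k^{1/5}/C)$ and $\alpha_k\to0$. The first assertion of Lemma 4.2 now gives $\|g_k\|^{1/k}\to0$. Therefore $\alpha_k=O(k^{-2})$, and the second assertion of that lemma applies. □

## 5. Conclusions

The parameter that gives sufficient descent in the memoryless method of [1] also repairs the full-memory DFP method. For nonincreasing $\mu_k\ge1$, Wolfe steps with $\eta_1<1/2$ and $n\ge2$, convergence on all convex functions with Lipschitz gradient and bounded level sets holds exactly when $\sum(\mu_k-1)^2$ diverges. Under strong convexity, the partial sums of this series determine the worst-case rate up to constants. For strongly convex functions with Hölder Hessian, the repair is compatible with Q-superlinear convergence.

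Two questions remain open. For $n\ge3$ and $\beta$-Hölder Hessians with $0<\beta<1$, we have shown only that divergence of the series with exponent $2/(1+\beta)$ is necessary and that divergence with exponent $2$ is sufficient. We also have no exact criterion for sequences $\{\mu_k\}$ that are not monotone.
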